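# How Much Correlation Does Adaptive Play Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Simple adaptive procedures lead to correlated equilibria, in which the common history coordinates the players. We determine how much coordination is indispensable when there are many players, and of what kind. The *aggregate uncertainty* of a distribution of play is the mutual information between the actions of two small random samples of players. For every convex performance criterion, we find the exact best performance that uncoupled procedures can guarantee with $B$ bits of aggregate uncertainty. It is the value of a one-person problem against an adversary, in which time is divided into phases whose relative lengths have entropy at most $B$. With $N$ players, a simple procedure approaches this value in $O(\log N)$ periods. For samples of size $N^\gamma$, any improvement requires $\exp(N^{\Omega(1)})$ periods, whatever the procedure. In two-strategy games the least attainable regret is $1/2$ without aggregate uncertainty, $1/4$ with one bit, and asymptotically $2^{-B/2}/\sqrt{2\pi}$ with $B$ bits. Correlation within small groups, however strong, does not improve these numbers.

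## 1. Introduction

A correlated equilibrium (Aumann [1974]) is a distribution of action profiles from which no player wants to deviate after learning his own action. A Nash equilibrium is one in which the actions are independent.

Hart and Mas-Colell [2000], following Foster and Vohra [1997], showed that the first notion is within reach of very simple behavior. They also explained why they did not expect to reach the second: all players react to the same history, and this correlates them. Later they suggested an informal conservation law, by which coordination must be present either in the dynamic or in the equilibrium (Hart and Mas-Colell [2003], Hart [2005]).

One extreme case of this law is a theorem. When each player knows only his own payoffs, reaching an accurate equilibrium with *independent* play can take exponentially long (Hart and Mansour [2010], Babichenko and Rubinstein [2017]). This leaves open whether a little correlation would suffice, or correlation among neighbors only. Our question is: *How much correlation, and of what kind, must an equilibrium contain if the players are to find it?*

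To measure correlation, take two small random samples of players, and ask how much the actions in one reveal about the actions in the other. We call this the aggregate uncertainty. It registers signals that move the whole population, and it ignores coordination within small groups.

Adaptive play has a natural source of aggregate uncertainty: the date. Suppose play passes through phases of relative lengths $w_1,\dots,w_T$, with independent randomization within each phase. The phase is then a public signal, whose entropy is $H(w)$. A player who revises his behavior only between phases can guarantee a certain performance, even against an adversary.

Our Main Theorem says that *nothing works better than the date*. With $B$ bits of aggregate uncertainty, the best performance that any procedure can guarantee in a reasonable time equals what that one player can guarantee with $H(w)\le B$.

Three features of the result deserve mention. First, it is exact, and it holds for every convex criterion, including every target set in Blackwell's [1956] theory of convex approachability. Second, the lower bound assumes nothing about memory or computation, and it lets the players use their actions to communicate. Third, it places no restriction on the form of the distribution. In particular, it covers distributions that are far from any mixture of a few product distributions.

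Section 2 presents the model and the Main Theorem. Section 3 gives the optimal procedure and computes the trade-off for two-strategy games. Section 4 treats accuracies that improve with the number of players. Section 5 discusses the literature. The lower bound is proved in Appendix 1, and its refinements for two-strategy games in Appendix 2.

## 2. The Model and Main Result

Fix a set $A$ of $m\ge2$ *actions* and a set $\Omega$ of $r\ge2$ *states*. There are $N$ players, each with action set $A$. A *game* is a profile of maps $f^i:A^{N-1}\to\Delta(\Omega)$. Here $f^i(s^{-i})$ is the lottery over states that the others create for player $i$, whose payoff is a fixed function of his action and his state. A distribution $z\in\Delta(A^N)$ gives player $i$ the *outcome*
$$z^i(a,\omega):=\sum_{s:\,s^i=a}z(s)\,f^i(s^{-i})(\omega).$$
A *criterion* is a convex function $\ell:\Delta(A\times\Omega)\to\mathbb R$ that is 1-Lipschitz for the norm $\|\cdot\|_1$. We call $\ell(z^i)$ the *loss* of player $i$.

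Every strategic-form game with action sets $A$ and payoffs $u^i$ in $[0,1]$ is of this kind. Take $\Omega=\{0,1\}^A$, and let $f^i(s^{-i})$ have mean $(u^i(a,s^{-i}))_{a\in A}$. The leading criterion is then the *regret*
$$\ell(\mu):=\max_{a,b\in A}\ \sum_{\omega}\mu(a,\omega)\,[\omega(b)-\omega(a)].\tag{2.1}$$
A distribution is a correlated $\varepsilon$-equilibrium exactly when every player's regret is at most $\varepsilon$. Another criterion is the suitably scaled distance of an average vector payoff from a convex set.

The game is played repeatedly. A procedure is *uncoupled* if the mixed action of each player $i$ depends only on $f^i$, on the history of play, and on private or public random variables that are independent of the game.

We write $H$ for entropy and $I$ for mutual information, in bits, and $\log$ for $\log_2$. Fix a sample size $R$ with
$$(\log N)^{10}\le R\le N/2 .$$
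For instance, $R=\lceil N^\gamma\rceil$ with $0<\gamma<1$ will do for large $N$.

**Definition:** The *aggregate uncertainty* of $z\in\Delta(A^N)$ is
$$U(z):=\mathbf E_{S,S'}\big[I(s^S;s^{S'})\big],$$
where $s$ has law $z$, and $(S,S')$ is a uniformly chosen pair of disjoint sets of $R$ players.

Next we define the one-person problem. A *clock* is a probability vector $w=(w_1,\dots,w_T)$ of any finite length. A *plan* is a sequence of maps $\sigma_t:\Omega^{t-1}\to\Delta(A)$. Against a sequence of states $\omega=(\omega_1,\dots,\omega_T)$, it yields the outcome
$$\mu(w,\sigma,\omega):=\sum_{t=1}^T w_t\;\sigma_t(\omega_{<t})\otimes\omega_t ,$$
where a state is identified with its point mass. Put
$$\operatorname{val}(w):=\min_\sigma\ \max_{\omega\in\Omega^T}\ \ell(\mu(w,\sigma,\omega)),\qquad \varepsilon^*(B):=\inf\{\operatorname{val}(w):H(w)\le B\}.\tag{2.2}$$

> **Main Theorem:** *Fix $A$, $\Omega$, a criterion $\ell$, and numbers $B\ge0$ and $\delta>0$. There are constants $C,c>0$ such that the following hold for all large $N$.*
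>
> *(i) There is an uncoupled procedure that, in every game, settles within $C\log N$ periods on a distribution $z$ with $U(z)\le B$. The empirical distribution of play converges almost surely to $z$. With probability at least $1-1/N$,*
> $$\max_i\ell(z^i)\le\varepsilon^*(B)+\delta .$$
>
> *(ii) Let $D:=2^{cR^{1/5}}$. There is a random pair, consisting of a game and a set $Z\subseteq A^N$, with two properties:*
>
> *(a) Every $z$ with $U(z)\le B+c$ and $\max_i\ell(z^i)\le\varepsilon^*(B)-\delta$ satisfies $z(Z)\ge c$.*
>
> *(b) Under every uncoupled procedure, the probability that play visits $Z$ in the first $D$ periods is at most $D^{-2}$.*

Some comments will clarify the statement.

**(1)** Call the distributions described in (a) *superior*. Part (ii) rules them out under any of the usual meanings of "reaching" a distribution. With high probability, the empirical distribution stays at total variation distance at least $c$ from all of them for $D$ periods. The players cannot even produce a single draw from one, except with negligible probability, because that draw would fall in $Z$ with probability at least $c$.

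The same applies to mixed actions. Let $x_t$ be the product of the mixed actions used in period $t$. Then $\mathbf E\sum_{t\le D}x_t(Z)$ is the expected number of visits to $Z$, which is at most $1/D$. So, with probability at least $1-1/(cD)$, no weighted average of the $x_t$, $t\le D$, is superior. This holds even if the weights are chosen afterwards by someone who knows the game.

**(2)** For the regret criterion, Nash equilibria have zero loss and zero aggregate uncertainty. The obstacle is therefore in finding superior distributions, not in their existence.

**(3)** Local correlation does not help. Suppose that, given a public signal $J$, the players split into mutually independent groups of size at most $b$, with arbitrary correlation inside each group. Then
$$U(z)\le H(J)+\frac{bR^2}{N-1}\log m .$$
Indeed, $I(s^S;s^{S'})\le H(J)+I(s^S;s^{S'}\mid J)$. The last term is at most $\log m$ times the expected number of members of $S$ who share a group with a member of $S'$. For $b=N^{1-\gamma}$ and $R=\lceil N^{\gamma/3}\rceil$, the extra term tends to zero. Thus groups of size $N^{1-\gamma}$, even if chosen by the players, leave the bound $\varepsilon^*(H(J))$ intact.

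**(4)** Part (ii) holds with the same proof if the players may also exchange $D$ bits of cheap talk.

## 3. The Clock Procedure and Two-Strategy Games

The procedure of part (i) is simple. Every player follows an optimal plan for the one-person problem, and they all use the same clock.

**Proof of part (i):** Choose $w$ with $H(w)\le B$ and $\operatorname{val}(w)\le\varepsilon^*(B)+\delta/2$, and let $\sigma$ be an optimal plan for $w$. Extend each $\sigma_t$ multilinearly to $\Delta(\Omega)^{t-1}$.

Play proceeds in $T$ phases of $Q$ periods each. Throughout phase $t$, player $i$ uses the mixed action $x_t^i:=\sigma_t(\hat y^i_1,\dots,\hat y^i_{t-1})$, where $\hat y^i_\tau$ is the average of $f^i(s^{-i})$ over phase $\tau$. Put $x_t:=\bigotimes_i x^i_t$ and $z:=\sum_t w_tx_t$. Afterwards the players follow a fixed schedule in which $x_t$ is used with limiting frequency $w_t$. The empirical distribution therefore converges almost surely to $z$.

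Under $z$, disjoint samples are independent given the phase. Hence $U(z)\le H(w)\le B$.

Let $y^i_t$ be the expectation of $f^i$ under $x_t$, so that $z^i=\sum_t w_t\,x^i_t\otimes y^i_t$. By Hoeffding's inequality, some $Q=O(\delta^{-2}\log(NT))$ ensures that $\|\hat y^i_t-y^i_t\|_1\le\delta/2$ for all $i$ and $t$, with probability at least $1-1/N$.

Now $\sum_tw_t\,x^i_t\otimes\hat y^i_t$ is the expectation of $\mu(w,\sigma,\omega)$ when the $\omega_t$ are drawn independently from the $\hat y^i_t$. By convexity, its loss is at most $\operatorname{val}(w)$. So $\ell(z^i)\le\operatorname{val}(w)+\delta/2$. ∎

For two strategies the trade-off is explicit. Let $\zeta_1,\zeta_2,\dots$ be independent uniform signs, and let $h$ be the binary entropy function.

> **Theorem A:** *For two-strategy games with payoffs in $[0,1]$ and the regret criterion* (2.1),
> $$\varepsilon^*(B)=\tfrac12\inf\Big\{\mathbf E\Big|\sum_tw_t\zeta_t\Big|\ :\ H(w)\le B\Big\}.$$
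> *For $B\le1$ this equals $p/2$, where $p\in[1/2,1]$ solves $h(p)=B$. As $B\to\infty$,*
> $$\varepsilon^*(B)\sim\frac{2^{-B/2}}{\sqrt{2\pi}} .$$
> *Moreover, part (ii) of the Main Theorem holds with the maximal regret replaced by the average regret of the players.*

Thus a correlated $\varepsilon$-equilibrium costs $\log\frac1{2\pi\varepsilon^2}+o(1)$ bits. Without aggregate uncertainty, no procedure can guarantee more than tossing a coin does, even to the average player.

**Proof:** The last assertion is proved in Appendix 2.

Write $A=\{0,1\}$, $d_t:=\omega_t(1)-\omega_t(0)$, and $y_t:=\sigma_t(1)-\sigma_t(0)$. The regret is the positive part of
$$\tfrac12\Big(\Big|\sum_tw_td_t\Big|-\sum_tw_ty_td_t\Big).\tag{3.1}$$
If $d_t=\zeta_t$, the second sum has mean zero. So $\operatorname{val}(w)\ge\frac12\mathbf E|\sum_tw_t\zeta_t|$.

The converse is Cover's [1965] argument. We may assume that all $w_t>0$. Let $\Phi_t(x):=\mathbf E|x+\sum_{\tau>t}w_\tau\zeta_\tau|$. At $x=\sum_{\tau<t}w_\tau d_\tau$, play
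$$y_t:=\frac{\Phi_t(x+w_t)-\Phi_t(x-w_t)}{2w_t}\in[-1,1].$$
Convexity gives $\Phi_t(x+w_td_t)\le\Phi_{t-1}(x)+w_ty_td_t$. Summing over $t$ bounds (3.1) by $\Phi_0(0)/2$. This proves the formula.

Omitting terms cannot increase $\mathbf E|\sum_tw_t\zeta_t|$, by Jensen's inequality. In particular, this expectation is at least $p':=\max_tw_t$. If $H(w)\le B\le1$, then $p'\ge1/2$ and $h(p')\le B$, so $p'\ge p$. The clock $(p,1-p)$ attains the value $p$.

As $B\to\infty$, the uniform clock of length $\lfloor2^B\rfloor$ gives the asymptotic upper bound. For the lower bound, let $H(w)\le B$. We may assume that $\mathbf E|\sum_tw_t\zeta_t|\le2^{-B/2}$. Khintchine's inequality then gives $\sum_tw_t^2\le3\cdot2^{-B}$. Hence the weights exceeding $2^{-3B/4}$ have total mass $\kappa\le3\cdot2^{-B/4}$.

Let $\lambda^2$ be the sum of the squares of the remaining weights. Jensen's inequality gives
$$B\ge(1-\kappa)\log\frac{1-\kappa}{\lambda^2},$$
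so $\lambda^2\ge(1-o(1))2^{-B}$. Each remaining weight is therefore $o(\lambda)$. By the Central Limit Theorem, their signed sum has mean absolute value $(1+o(1))\sqrt{2/\pi}\,\lambda$. ∎

## 4. The Case of High Accuracy

The Main Theorem fixes the accuracy and lets the number of players grow. Up to a bounded number of bits, the law persists when the accuracy is a small negative power of the sample size.

> **Theorem B:** *There is a constant $C$ such that the following hold for two-strategy games with payoffs in $[0,1]$ and all large $N$.*
>
> *(i) For every $\varepsilon\in(0,1/2]$, the clock procedure settles within $C\varepsilon^{-4}\log(N/\varepsilon)$ periods on a distribution $z$ with $U(z)\le2\log(1/\varepsilon)+1$. With probability at least $1-1/N$, it is a correlated $\varepsilon$-equilibrium.*
>
> *(ii) There is a random game with a set $Z$ that satisfies (b) of the Main Theorem for $D=2^{R^{1/10}}$ and has the following property. For every $\varepsilon\in[R^{-1/100},1/2]$, every $z$ with average regret at most $\varepsilon$ and $z(Z)\le1/R$ satisfies*
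> $$U(z)\ge2\log(1/\varepsilon)-C .$$

Part (i) follows from Section 3, using the uniform clock of length $\lceil\varepsilon^{-2}\rceil$ and $\delta=\varepsilon$. Part (ii) is proved in Appendix 2.

The procedure in Theorem A of Hart and Mas-Colell [2000] has expected regrets of order $t^{-1/2}$ after $t$ periods. Its empirical distribution has aggregate uncertainty at most $\log t$. In the range of Theorem B, that procedure thus creates only a bounded number of bits more than its guarantee requires.

## 5. Discussion

**(a) Lower bounds for Nash equilibrium.** The connection between uncoupled procedures and communication is due to Conitzer and Sandholm [2004] and Hart and Mansour [2010]. The closest earlier result is that of Babichenko and Rubinstein [2017], which builds on the query bound of Babichenko [2016]. They prove that, for some small constant $\varepsilon$, finding a product distribution at which most players have regret at most $\varepsilon$ takes $2^{\Omega(N)}$ bits.

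The case $B=0$ of Theorem A extends this to every $\varepsilon<1/2$, and from independence to the absence of aggregate uncertainty. Their time bound is stronger than ours. For Nash equilibria of graphical games, the threshold $1/2$ was obtained as a PPAD-hardness result by Deligkas, Fearnley, Hollender and Melissourgos [2023].

**(b) Sparse equilibria.** Mixtures of a few product distributions have been studied in Markov games by Foster, Golowich and Kakade [2023], and in games of incomplete information by Peng and Rubinstein [2024]. For strategic-form games, see Anagnostides, Kalavasis and Sandholm [2024] and the recent preprint arXiv:2612.12219. Arieli and Babichenko [2017] bound the support size of equilibria with many players.

A mixture of $T$ product distributions has $U\le\log T$, so our lower bounds apply to it. The converse fails badly, as Comment (3) shows. We know of no earlier exact trade-off between equilibrium accuracy and an information measure of correlation.

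**(c) Fast learning.** There are procedures whose regrets fall almost as $1/t$ when everyone uses them (Daskalakis, Fishelson and Golowich [2021] for unconditional regrets; Anagnostides et al. [2022] for conditional ones). Their bounds grow with $N$, and Theorem B shows that this is unavoidable. Take $R=\lfloor N/2\rfloor$ and $t\le R^{1/51}$. In our games, any $t$ mixed profiles have average regret of order at least $t^{-1/2}$, with high probability. This is so even if they are selected from $2^{R^{1/10}}$ periods of preparatory play.

**(d) Other measures of correlation.** If the actions are independent given $J$, then $U(z)\le I(J;s)\le H(J)$. The Main Theorem therefore holds unchanged for the many-variable form of Wyner's [1975] common information. The proof finds a statistic that both samples can compute with small error, in the spirit of Gács and Körner [1973].

Han's [1978] inequality gives
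$$U(z)\le\frac{2R}{N}\Big[\sum_iH(s^i)-H(s)\Big].$$
So improving on $\varepsilon^*(0)$ requires the bracketed quantity, the total correlation, to be of order at least $N/R$.

**(e) Sources of the proof.** Hiding solutions at the end of a long path goes back to Hirsch, Papadimitriou and Vavasis [1989]. A chain of random directions, each revealed by correlation with the preceding one, appears in Nemirovski [1994]. Step M3 is a pointer-chasing bound, of the kind studied by Nisan and Wigderson [1993]. Varying a threshold to make a statistic reproducible from independent samples is used by Impagliazzo, Lei, Pitassi and Sorrell [2022]. We use these ideas but none of these papers' theorems.

**(f) Limitations.** The lower bound concerns the worst case, and special classes of games may need less correlation. We have not optimized the exponents. In particular, we do not know whether $2^{cR^{1/5}}$ can be replaced by $2^{cN}$ when $R$ is proportional to $N$. Convexity of the criterion is used in both parts of the Main Theorem.

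## Appendix 1. Proof of the Main Theorem

It remains to prove part (ii). We first construct the game.

**Parameters.** Let $q\ge1$ and $n$ be integers, and let $0<\eta\le10^{-4}$. Assume that
$$n\ge4\log N,\qquad R\ge C_0\,q\,n^5\eta^{-6},\tag{A.1}$$
where $C_0$ is a large constant depending only on $m$ and $r$. Put
$$L:=2^n,\qquad K:=\lceil n/\eta\rceil,\qquad M:=\lfloor N/K\rfloor,\qquad \rho:=\eta/(3K),$$
$$W:=2Kmq/\eta^2,\qquad P:=\lceil2W/\eta\rceil,\qquad \Sigma:=\{1,\dots,P\}\times\Omega^{n+1},\qquad V:=(|\Sigma|L)^{10}.$$
For large $C_0$, (A.1) implies
$$M\ge\tfrac14C_0\,q\,n^4\eta^{-5}\ge1/\rho,\qquad K\le\eta N,\qquad P=O(qn\eta^{-4}),\qquad \log V=O(n).\tag{A.2}$$
The constants in the $O$-terms depend only on $m$ and $r$.

Form $K$ *classes* $g=1,\dots,K$ of $M$ players each. The remaining players, fewer than $K$, are given a constant state. For functions on the players, write $\langle\phi,\psi\rangle_g:=\frac1M\sum_{i\in g}\phi(i)\psi(i)$.

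**Names and tests.** There are $V$ *names* of each *rank* $1,\dots,L$. A fixed public *code*, chosen in Step M1, assigns a state $\xi^i(v)\in\Omega$ to every player $i$ and name $v$. A *test* is a function
$$\phi(i)=\prod_{v\in E}\Big(\mathbf 1_{\{\xi^i(v)=\omega_v\}}-\frac1r\Big),$$
where $E$, its *support*, is a set of at most $q$ names, and $\omega_v\in\Omega$. The empty support gives the constant 1. There are $2^{O(qn)}$ tests.

For $s\in A^N$, let $\mathbf 1_{s,a}$ be the indicator of the players who choose $a$. Define
$$d(v,s):=\max|\langle\mathbf 1_{s,a},\phi\rangle_g|,$$
where the maximum is over all classes $g$, actions $a$, and tests $\phi$ whose support contains $v$. This measures how far play is adapted to the name $v$.

**The search.** Given $\tau\in\mathbb R^L$, the *search of class $g$* returns a rank as follows. Start with $\mathrm{lo}=0$ and $\mathrm{hi}=L$. While $\mathrm{hi}-\mathrm{lo}\ge2$, let $k$ be their midpoint, and:

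- if $|\tau_k-4\eta|\le g\eta/K$, stop and return $k$;
- otherwise, set $\mathrm{lo}:=k$ if $\tau_k>4\eta$, and $\mathrm{hi}:=k$ if not.

If $\mathrm{hi}-\mathrm{lo}=1$, return $\mathrm{hi}$.

**The path and the tables.** Let $v_1$ be a fixed name of rank 1. For $k\ge2$, choose a name $v_k$ of rank $k$ uniformly and independently. These names form the *path* $\theta$.

For $1\le j<L$, let $\Lambda(j)$ consist of $j+1$ and the nonzero numbers $2^u\lfloor j/2^u\rfloor$ with $0\le u<n$. Put $\Lambda(L):=\emptyset$. Each $\Lambda(j)$ has at most $n+1$ elements, none exceeding $j+1$.

Player $i$ receives a private *table* $X^i$, with an entry $X^i(v)\in\Sigma$ for each name $v$. Given $\theta$, all entries off the path are independent and uniform. On the path we *plant* the entries
$$X^i(v_j):=\big(1,\ (\xi^i(v_k))_{k\in\Lambda(j)}\big),$$
listed in increasing order of $k$ and padded with a fixed state. Note that $X^i(v_j)$ depends only on $v_1,\dots,v_{j+1}$. Player $i$ *accepts* $v$ if the first coordinate of $X^i(v)$ is 1.

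**The game.** Let $i$ belong to class $g$. Complete $s^{-i}$ to a profile $s'$ by giving $i$ a fixed action. Let $\tau^i_k$ be the maximum of $2\eta$ and the numbers $d(v,s')$, over the names $v$ of rank at least $k$ that $i$ accepts. Run the search of class $g$ on $\tau^i$, and let $k$ be the result.

If $k=1$, then $f^i(s^{-i}):=\xi^i(v_1)$. Otherwise, take the first accepted name $v$, in a fixed order, such that $d(v,s')>2\eta$ and $k\in\Lambda(\text{rank of }v)$. Let $f^i(s^{-i})$ be the state in the position of $X^i(v)$ that corresponds to $k$. If there is no such name, use a fixed state. Thus $f^i$ is determined by $X^i$.

The proof has nine steps. We state them first, and then explain how they fit together.

- ***Step M1:*** The code can be chosen so that $|\langle\phi,\phi'\rangle_g|\le\eta^2/2$ for every class $g$ and all tests $\phi,\phi'$ with different supports. For such a code and any $s$, at most $W$ names have $d(v,s)>\eta$.

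- ***Step M2:*** With probability at least $1-1/L$, no name off the path is accepted by more than $2M/P$ members of any class.

When the event of Step M2 occurs, put $Z:=\{s:d(v_L,s)>2\eta\}$. Otherwise put $Z:=A^N$.

- ***Step M3:*** Under any uncoupled procedure, play visits $Z$ in the first $L^{1/4}$ periods with probability at most $2/L$.

Let $\tau_k(s):=\max\{2\eta,\ d(v_k,s),\dots,d(v_L,s)\}$, and let $Y_g(s)$ be the result of the search of class $g$ on $\tau(s)$. Call $g$ *stable at $s$* if its search returns $Y_g(s)$ on every $\tau'$ with $\|\tau'-\tau(s)\|_\infty\le\rho$.

- ***Step M4:*** At every $s$, at most $\eta K$ classes are unstable.

- ***Step M5:*** If $s\notin Z$, then $d(v_k,s)\le5\eta$ for all $k\ge Y_g(s)$. If also $g$ is stable at $s$, then $f^i(s^{-i})=\xi^i(v_{Y_g(s)})$ for all but at most $\eta M$ members $i$ of $g$.

- ***Step M6:*** There is a function $\hat Y_g(S,s^S)$ such that $\mathbf P_S[\hat Y_g\ne Y_g(s)]\le\eta$ whenever $g$ is stable at $s$. Here $S$ is a uniform sample of $R$ players.

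Now fix the path, the tables, and a distribution $z$ with $z(Z)\le\eta$. From here on $s$ has law $z$. Call a class $g$ *good* if $\mathbf P[s\in Z\text{ or }g\text{ is unstable at }s]\le\sqrt\eta$. For a good class, write $Y:=Y_g(s)$ and $e_i:=\mathbf P[f^i(s^{-i})\ne\xi^i(v_Y)]$.

- ***Step M7:*** All but at most $2\sqrt\eta K$ classes are good. In a good class, the average of the $e_i$ is at most $2\sqrt\eta$. Moreover, there are random variables $Y',Y''$ with
$$\mathbf P[Y'=Y''=Y]\ge1-\eta^{1/4},\qquad I(Y';Y'')\le\frac{U(z)}{1-4\eta^{1/4}} .$$

For the last two steps, fix $T\ge4$, take $q=T$, and assume that $U(z)\le B+\eta$. We write $o(1)$ for quantities that tend to 0 as $\eta\to0$, with $T$ and the data of the theorem fixed, uniformly in everything else.

Fix a good class. Let $k_1<\dots<k_T$ be the $T$ most likely ranks for $Y$, with probabilities $p_1,\dots,p_T$. Put
$$\beta:=1-\sum_tp_t,\qquad w:=(p_1+\beta,\,p_2,\dots,p_T).$$
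For $\omega\in\Omega^T$, let $G_\omega$ be the set of members $i$ of the class with $\xi^i(v_{k_t})=\omega_t$ for all $t$.

- ***Step M8:*** $H(w)\le B+o(1)$. For small $\eta$, also $\beta\le\beta_T:=\dfrac1T+\dfrac{B+2}{\log(T/2)}$.

- ***Step M9:*** Each $G_\omega$ contains a fraction $r^{-T}+o(1)$ of the class. There is a plan $\sigma$ such that, for every $\omega$, the average of $z^i$ over $G_\omega$ is within $2\beta+o(1)$ of $\mu(w,\sigma,\omega)$ in the norm $\|\cdot\|_1$.

Here is the idea. Each name on the path assigns random states to the players. Once play adapts to that assignment, the game moves on to a later name. The players can therefore use past assignments, but not the current or future ones (M5). This puts them in the one-person problem, with the rank $Y$ serving as the date (M9). The only escape is at the end of the path, which takes too long to reach (M3).

The date must also be an aggregate quantity. Otherwise the players could make it fluctuate, at no cost, by sitting on a threshold. The search ensures that, at every profile, almost all classes are away from their thresholds (M4). Two separate samples can then read the date (M6, M7), so its entropy is bounded by the aggregate uncertainty (M8).

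**Proof of Step M1:** Choose all $\xi^i(v)$ independently and uniformly. If $\phi$ and $\phi'$ have different supports, the variables $\phi(i)\phi'(i)$ are independent, lie in $[-1,1]$, and have mean zero. By Hoeffding's inequality, the required bound fails with probability at most $2\exp(-M\eta^4/8)$. By (A.2), a union bound over the $K2^{O(qn)}$ cases leaves a suitable code.

Fix $s$, $g$ and $a$. Suppose that $J$ tests with distinct supports satisfy $|\langle\mathbf 1_{s,a},\phi_j\rangle_g|>\eta$. With suitable signs, the Cauchy–Schwarz inequality gives
$$J^2\eta^2\le\Big\|\sum_j\pm\phi_j\Big\|_g^2\le J+J^2\eta^2/2 .$$
So $J\le2/\eta^2$. Each support has at most $q$ names, and there are $Km$ pairs $(g,a)$. ∎

**Proof of Step M2:** Given $\theta$, the number of members of a class who accept a name off the path is binomial with mean $M/P$. By Chernoff's inequality, it exceeds $2M/P$ with probability at most $\exp(-M/(3P))$. There are at most $KLV=2^{O(n)}$ cases, so (A.2) gives the claim. ∎

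**Proof of Step M3:** We use the following lemma.

*Lemma:* Suppose that the players, each knowing his own table, write at most $L-3$ bits on a blackboard. The order of speakers is fixed, and each bit is a function of the speaker's table and the earlier bits. Let the final transcript $\pi$ determine a set $F(\pi)$ of at most $|\Sigma|L$ names. Then $\mathbf P[v_L\in F(\pi)]\le1/L$.

*Proof of the Lemma:* For a partial transcript $\pi$, let $E^i_\pi$ be the set of tables of player $i$ that are consistent with his bits in $\pi$. Let $p^i_k=p^i_k(\pi,\theta)$ be the probability of $E^i_\pi$ when only the entries at $v_1,\dots,v_k$ are planted and all others are independent and uniform. This number depends on $\theta$ only through $v_1,\dots,v_{k+1}$. Also,
$$\mathbf P[\pi\mid\theta]=\prod_ip^i_L,\qquad p^i_k\le|\Sigma|\,p^i_{k-1}.$$

Put $\alpha:=1/(NL)$ and $p_*:=(4|\Sigma|)^{-L}$. If $\pi$ has length $t$, call $(\pi,\theta)$ *calm* if
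$$p^i_k\le(1+\alpha)\,p^i_{k-1}\quad\text{for all }i\text{ and all }k\ge t+2 .$$
The empty transcript is calm. For a calm pair,
$$\mathbf P[\pi\mid\theta]\le e\,Q_t(\pi),\qquad\text{where } Q_t(\pi):=\prod_ip^i_{t+1}.\tag{A.3}$$
Here $Q_t$ is a probability distribution on the transcripts of length $t$, and it depends only on $v_1,\dots,v_{t+2}$.

Say that there is a *jump at $(i,k)$* if $p^i_{k-1}\ge p_*$ and $p^i_k>(1+\alpha)p^i_{k-1}$. We claim that, for fixed $\pi$, $i$, $k\ge3$ and $v_1,\dots,v_{k-1}$, a jump at $(i,k)$ is possible for at most $|\Sigma|^4L^5$ values of $v_k$.

To see this, fix $x\in\Sigma$. Let $\nu$ be the law of a table that is planted at $v_1,\dots,v_{k-2}$, has entry $x$ at $v_{k-1}$, and is uniform elsewhere. Write $E=E^i_\pi$. If the entry planted at $v_{k-1}$ is $x$ and the one planted at $v_k$ is $x'$, then
$$p^i_{k-1}=\nu(E),\qquad p^i_k=|\Sigma|\;\nu(E)\;\nu\big(X(v_k)=x'\mid E\big).$$
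A jump thus requires that $\nu(E)\ge p_*$, and that the conditional law of $X(v_k)$ be at total variation distance at least $\alpha/|\Sigma|$ from uniform. By Pinsker's inequality, the relative entropy of that law with respect to the uniform law is then at least $2\alpha^2/|\Sigma|^2$ nats.

Since $\nu$ is a product measure, the sum of these relative entropies over all names of rank $k$ is at most $\ln(1/\nu(E))\le L\ln(4|\Sigma|)$. Summing also over $x$, and using $N\le L$, the number of possible values of $v_k$ is at most
$$\tfrac12|\Sigma|^3N^2L^3\ln(4|\Sigma|)\le|\Sigma|^4L^5 .$$
This proves the claim.

Now let $\pi_t$ be the actual transcript after $t$ bits. Consider the event that $(\pi_t,\theta)$ is calm and $(\pi_{t+1},\theta)$ has a jump with $k\ge t+3$. By (A.3), its probability is at most
$$e\;\mathbf E_\theta\sum_{\pi\in\{0,1\}^t}\ \sum_{b\in\{0,1\}}Q_t(\pi)\,\mathbf 1\{(\pi b,\theta)\text{ has a jump with }k\ge t+3\}.$$
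Condition on $v_1,\dots,v_{t+2}$, which fixes $Q_t$. The later names are still independent and uniform. By the claim, the expression is at most $2e\cdot NL\cdot|\Sigma|^4L^5/V$. The sum over all $t$ is at most $6/L^2$.

Except with probability $2^{-L}$, the final transcript has conditional probability at least $4^{-L}$ given $\theta$. In that case, all the numbers $p^i_k$ are at least $p_*$ for all its prefixes, so a first failure of calmness must be a jump. The final pair is therefore calm, except with probability $2^{-L}+6/L^2$.

The final length $t$ satisfies $t+2<L$, so $Q_t$ does not depend on $v_L$. By (A.3), the probability that the final pair is calm and $v_L\in F(\pi)$ is at most $e|\Sigma|L/V$. The three bounds add up to less than $1/L$. ∎

To deduce Step M3, fix all the random variables used by the procedure. Its first $L^{1/4}$ periods then form a protocol of at most $L^{1/4}N\lceil\log m\rceil\le L-3$ bits, since $N\le L^{1/4}$. Let $F(\pi)$ be the set of names $v$ with $d(v,s_t)>2\eta$ in one of these periods. By Step M1, it has at most $L^{1/4}W\le|\Sigma|L$ elements. The Lemma and Step M2 give the bound $2/L$. ∎

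**Proof of Step M4:** Run the search on $\tau=\tau(s)$ with the stopping clause removed. This visits $n$ midpoints, which do not depend on $g$. Exclude class $g$ if, at one of these midpoints $k$,
$$\big|\,|\tau_k-4\eta|-g\eta/K\,\big|\le\rho .$$
The numbers $g\eta/K$ are $3\rho$ apart, so at most $n\le\eta K$ classes are excluded.

Take any other class, and let $\|\tau'-\tau\|_\infty\le\rho$. At each of these midpoints, the searches on $\tau$ and $\tau'$ either both stop, or both continue in the direction taken by the search without stopping. Hence they return the same rank. ∎

**Proof of Step M5:** Write $Y=Y_g(s)$ and $\tau=\tau(s)$. Since $s\notin Z$, we have $\tau_L=2\eta$. Throughout the search, therefore,
$$\tau_{\mathrm{hi}}<4\eta-g\eta/K,\qquad\text{and}\qquad \mathrm{lo}=0\ \text{ or }\ \tau_{\mathrm{lo}}>4\eta+g\eta/K .$$
However the search ends, $\tau_Y\le5\eta$. This is the first assertion.

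Next we show that, if $Y\ge2$, there is a rank $j$ with
$$d(v_j,s)\ge3\eta\qquad\text{and}\qquad Y\in\Lambda(j).\tag{A.4}$$
Suppose the search stopped at the midpoint $Y$. Then $\tau_Y\ge3\eta$ and $\tau_Y>\tau_{\mathrm{hi}}$, so $\tau_Y=d(v_j,s)$ for some $j$ with $Y\le j<\mathrm{hi}$. Here $\mathrm{hi}-Y=2^u$ divides $Y$, so $Y=2^u\lfloor j/2^u\rfloor$. In the other case, $Y=\mathrm{lo}+1$ and $\tau_{\mathrm{lo}}>4\eta>\tau_Y$, so $j=\mathrm{lo}$ works.

Call a player *misled* if he accepts a name $v$ off the path with $d(v,s)>\eta$. The event of Step M2 holds, because $Z\ne A^N$. By Steps M1 and M2, at most $2WM/P\le\eta M$ members of $g$ are misled.

Let $i$ be any other member, and let $s'$ be the profile used in defining $f^i(s^{-i})$. For every $v$, we have $|d(v,s')-d(v,s)|\le1/M\le\rho<\eta$. Hence every name that $i$ accepts and that has $d(v,s')>2\eta$ is on the path. He accepts all names on the path, so $\tau^i=\tau(s')$. By stability, his search returns $Y$.

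If $Y=1$ we are done. If $Y\ge2$, then (A.4) shows that some name qualifies for reading. Every qualifying name is on the path, so the state read is $\xi^i(v_Y)$. ∎

**Proof of Step M6:** For every class $g'$, action $a$ and test $\phi$, estimate $\langle\mathbf 1_{s,a},\phi\rangle_{g'}$ by
$$\frac1R\sum_{i\in S}\frac NM\,\mathbf 1_{\{i\in g',\ s^i=a\}}\,\phi(i).$$
This is an unbiased average of terms in $[-2K,2K]$. Hoeffding's inequality holds for sampling without replacement, so the error exceeds $\rho$ with probability at most $2\exp(-R\rho^2/(8K^2))$.

Since $K^2/\rho^2=O(n^4\eta^{-6})$, condition (A.1) makes all $Km2^{O(qn)}$ errors at most $\rho$, with probability at least $1-\eta$. Compute $\hat\tau$ from the estimates by the formula for $\tau(s)$, and let $\hat Y_g$ be the result of the search on $\hat\tau$. Stability gives the claim. ∎

**Proof of Step M7:** By Step M4, the probability that $s\in Z$ or $g$ is unstable averages at most $2\eta$ over the classes. Markov's inequality gives the first assertion. In a good class, Step M5 bounds the average of the $e_i$ by $\sqrt\eta+\eta\le2\sqrt\eta$.

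For a pair of samples, put $Y':=\hat Y_g(S,s^S)$ and $Y'':=\hat Y_g(S',s^{S'})$. Let $\mathrm{err}(S,S')$ be the probability that at least one of them differs from $Y$. By Step M6, its mean over $(S,S')$ is at most $\sqrt\eta+2\eta\le4\sqrt\eta$. So a fraction at least $1-4\eta^{1/4}$ of the pairs have $\mathrm{err}\le\eta^{1/4}$.

One of these pairs has $I(s^S;s^{S'})\le U(z)/(1-4\eta^{1/4})$. For that pair, $I(Y';Y'')\le I(s^S;s^{S'})$. ∎

**Proof of Step M8:** Replace every value outside $\{k_1,\dots,k_T\}$ by $k_1$. This turns $Y,Y',Y''$ into variables $\bar Y,\bar Y',\bar Y''$ with $T$ values, and $\bar Y$ has law $w$. Then
$$H(w)\le I(\bar Y';\bar Y'')+H(\bar Y\mid\bar Y')+H(\bar Y\mid\bar Y'')\le B+o(1),$$
by Step M7 and Fano's inequality.

For the second assertion we use the following consequence of the data-processing inequality. If an event has probability $a$ under the joint law of $(Y',Y'')$, and probability at most $b$ under the product of the marginals, then
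$$I(Y';Y'')\ge a\log(1/b)-1.\tag{A.5}$$
Take $\eta$ so small that $\eta^{1/4}\le1/T$ and $I(Y';Y'')\le B+1$. Consider the event $Y'=Y''\notin\{k_1,\dots,k_T\}$. Its probability is $a\ge\beta-1/T$. Each rank outside $\{k_1,\dots,k_T\}$ has probability at most $1/T$ for $Y$, hence at most $2/T$ for $Y''$. So we may take $b=2/T$, and (A.5) gives $\beta\le\beta_T$. ∎

**Proof of Step M9:** For $J\subseteq\{1,\dots,T\}$, let $\phi_J$ be the test with support $\{v_{k_t}:t\in J\}$ and states $(\omega_t)_{t\in J}$. Let $G_{\omega,t}$ be defined like $G_\omega$, but using only the first $t-1$ coordinates of $\omega$. Expanding the products gives
$$\mathbf 1_{G_\omega}=\sum_{J\subseteq\{1,\dots,T\}}r^{|J|-T}\phi_J,\qquad \mathbf 1_{G_{\omega,t}}=\sum_{J\subseteq\{1,\dots,t-1\}}r^{|J|-(t-1)}\phi_J .\tag{A.6}$$
By Step M1, these sets contain fractions $r^{-T}+o(1)$ and $r^{-(t-1)}+o(1)$ of the class.

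Put $b_{t,a}(i):=\mathbf P[Y=k_t,\ s^i=a]$, so that $\sum_ab_{t,a}(i)=p_t$. Define $\sigma_t(\omega_{<t})\in\Delta(A)$ by requiring that $p_t\,\sigma_t(\omega_{<t})(a)$ be the average of $b_{t,a}$ over $G_{\omega,t}$. If $p_t=0$, choose it arbitrarily.

If $J$ contains an index that is at least $t$, the support of $\phi_J$ contains a name on the path of rank at least $k_t$. Step M5 then gives
$$|\langle b_{t,a},\phi_J\rangle_g|=\big|\mathbf E\big[\mathbf 1_{\{Y=k_t\}}\langle\mathbf 1_{s,a},\phi_J\rangle_g\big]\big|\le5\eta+z(Z)\le6\eta .$$
By (A.6),
$$\langle b_{t,a},\mathbf 1_{G_\omega}\rangle_g=r^{t-1-T}\langle b_{t,a},\mathbf 1_{G_{\omega,t}}\rangle_g+o(1).$$
Thus the average of $b_{t,a}$ over $G_\omega$ is $p_t\,\sigma_t(\omega_{<t})(a)+o(1)$.

Finally, every $i\in G_\omega$ satisfies
$$\Big\|z^i-\sum_t\big(b_{t,a}(i)\big)_{a\in A}\otimes\omega_t\Big\|_1\le\beta+2e_i .$$
By Step M7 and the size of $G_\omega$, the average of $e_i$ over $G_\omega$ is $o(1)$. Replacing $(p_t)$ by $w$ adds at most another $\beta$. ∎

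**Completion of the proof:** By Steps M8 and M9 and the convexity of $\ell$,
$$\max_i\ell(z^i)\ \ge\ \max_\omega\ell(\mu(w,\sigma,\omega))-2\beta_T-o(1)\ \ge\ \operatorname{val}(w)-2\beta_T-o(1).$$
The clocks of length $T$ form a compact set, on which $H$ and $\operatorname{val}$ are continuous. So $H(w)\le B+o(1)$ implies $\operatorname{val}(w)\ge\varepsilon^*(B)-o(1)$.

Choose $T$ with $2\beta_T<\delta/2$, and then choose $\eta$ small enough. Every $z$ with $z(Z)\le\eta$ and $U(z)\le B+\eta$ now has $\max_i\ell(z^i)>\varepsilon^*(B)-\delta$. This gives (a) for any $c\le\eta$.

Take $n:=\lfloor(R\eta^6/(C_0T))^{1/5}\rfloor$. Since $R\ge(\log N)^{10}$, condition (A.1) holds for large $N$. For small $c$ we have $D\le L^{1/4}$, and Step M3 gives (b). ∎

## Appendix 2. Proof of the Results for Two-Strategy Games

We apply the construction with only the two states $(1,0)$ and $(0,1)$. In each of them, one action pays 1 and the other pays 0. We identify a state with its payoff difference $\pm1$. By (A.2) and Step M7, the good classes contain a fraction at least $1-3\sqrt\eta$ of all players.

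**Proof of the last assertion of Theorem A:** By Step M9 and convexity, the average regret in a good class is at least
$$2^{-T}\sum_{\omega\in\{-1,1\}^T}\ell(\mu(w,\sigma,\omega))-2\beta_T-o(1).$$
By (3.1), the first term is at least $\frac12\mathbf E|\sum_tw_t\zeta_t|=\operatorname{val}(w)$. Regrets are nonnegative, so the average over all players is at least $\varepsilon^*(B)-2\beta_T-o(1)$. Choose $T$, $\eta$ and $n$ as before. ∎

**Proof of Theorem B(ii):** Take $q=4$, $\eta=R^{-2/25}$ and $n=4\lceil R^{1/10}\rceil$. Then (A.1) holds for large $N$, and Step M3 gives (b).

Let $z$ and $\varepsilon$ be as in the theorem. Then $z(Z)\le\eta\le\varepsilon^8$. Some good class has average regret at most $2\varepsilon$. We work in this class, and write $\operatorname{Av}$ for the average over its members. Put
$$p_k:=\mathbf P[Y=k],\qquad \lambda^2:=\sum_kp_k^2,\qquad \chi_k(i):=\xi^i(v_k),\qquad \Psi:=\sum_kp_k\chi_k .$$
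Each $\chi_k$ is twice a test. All constants below are absolute.

- ***Step B1:*** $\operatorname{Av}|\Psi|=O(\varepsilon)$.

- ***Step B2:*** $\lambda=O(\varepsilon)$.

- ***Step B3:*** $U(z)\ge2\log(1/\varepsilon)-O(1)$.

**Proof of Step B1:** Write the actions as $\pm1$. As in (3.1), the regret of player $i$ is at least
$$\tfrac12\big(|\mathbf Ef^i|-\mathbf E[s^if^i]\big)\ \ge\ \tfrac12\big(|\Psi(i)|-\mathbf E[s^i\chi_Y(i)]\big)-2e_i .$$
For $s\notin Z$, Step M5 gives $|\operatorname{Av}\,s^i\chi_Y(i)|\le20\eta$. Together with Step M7, this yields $\operatorname{Av}|\Psi|\le4\varepsilon+21\eta+8\sqrt\eta$. ∎

**Proof of Step B2:** By Step M1, a product of two or four distinct $\chi_k$ has average at most $8\eta^2$ in absolute value. Hence
$$\operatorname{Av}\Psi^2\ge\lambda^2-8\eta^2,\qquad \operatorname{Av}\Psi^4\le3\lambda^4+8\eta^2 .$$
We may assume that $\lambda\ge\varepsilon$, so that $\lambda^4\ge\sqrt\eta\ge16\eta^2$. Then $\operatorname{Av}\Psi^2\ge\lambda^2/2$ and $\operatorname{Av}\Psi^4\le4\lambda^4$. Hölder's inequality gives
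$$\operatorname{Av}|\Psi|\ge\frac{(\operatorname{Av}\Psi^2)^{3/2}}{(\operatorname{Av}\Psi^4)^{1/2}}\ge\frac\lambda6 .$$
Now apply Step B1. ∎

**Proof of Step B3:** By Step M7, the event $Y'=Y''$ has probability at least $1-\varepsilon^2$. Under the product of the marginals, its probability is at most $\lambda^2+2\varepsilon^2=O(\varepsilon^2)$. By (A.5) and Step M7,
$$U(z)\ge(1-4\eta^{1/4})\big[(1-\varepsilon^2)\,2\log(1/\varepsilon)-O(1)\big].$$
Since $\eta^{1/4}\le\varepsilon^2$ and $\varepsilon^2\log(1/\varepsilon)$ is bounded, the claim follows. ∎
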